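# The Complexity of Non-Bossy Cost Sharing under Private Valuation and Connection Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The $n$ nodes of a weighted graph want to be connected to a source and must pay for the edges that are bought. Each node can misreport its valuation and cut its adjacent edges. Zhang, Zhang, Gu and Zhao proposed an exponential-time mechanism that resists both manipulations and balances the budget exactly. We ask how efficient such a mechanism can be in polynomial time.

We consider deterministic, truthful, feasible, exactly budget-balanced mechanisms with nonnegative shares. We add one assumption: the mechanism is non-bossy when all bidders are at the same location. In this class, the best social cost ratio attainable in polynomial time is $\Theta(n/\log n)$ under the Exponential Time Hypothesis, and a ratio $O(n^{1-\varepsilon})$ is impossible unless P = NP. If equal treatment on the same instances replaces non-bossiness, no finite ratio is attainable in polynomial time unless P = NP.

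The upper bound comes from a mechanism with ratio $n/k+H_k-1$ and running time $3^k\,\mathrm{poly}$, for any $1\le k\le n$. In contrast, polynomial time suffices for ratio $O(\log^2 n)$ if nodes cannot cut edges, or if the mechanism may collect up to twice its cost.

## 1 Introduction

When a supply network is paid for by its users, the designer has to decide who is connected, which edges are built, and what each user pays. Zhang, Zhang, Gu and Zhao [21] studied this problem when users can both lie about their valuations and withhold their adjacent edges. They showed that truthfulness, feasibility, budget balance and efficiency are incompatible. Their Repeated Selection Mechanism (RSM) gives up efficiency.

However, RSM solves NP-hard Steiner tree problems, and no bound on its efficiency is given. It is natural to try approximate Steiner trees instead. Budget balance only asks that the payments equal the cost of the network that is built, so it seems to allow this. The standard measure of efficiency is the *social cost*, which is the cost of the network plus the valuations of the excluded nodes. Without incentive constraints, it can be approximated within a factor of 2 in polynomial time [10].

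We show that approximation cannot be used in this way. Our results need one assumption beyond the model. It concerns only *pure* profiles, in which all bidders are at one location and there is no routing problem. For deterministic, truthful, feasible and exactly budget-balanced mechanisms with nonnegative shares, we prove the following.

* Suppose the mechanism is non-bossy on pure profiles and runs in polynomial time. Then its social cost ratio is not $O(n^{1-\varepsilon})$ unless P = NP, and not $o(n/\log n)$ under the Exponential Time Hypothesis (ETH). This is Theorem 1.
* Suppose instead that it treats equal bids equally on pure profiles and runs in polynomial time. Then it has no finite ratio unless P = NP (Theorem 2).
* If it satisfies both conditions, the last conclusion holds even when it may overcharge by a factor $1+n^{-\varepsilon}$ (Theorem 3).

RSM satisfies both conditions. None of these theorems restricts the network that the mechanism builds.

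The difficulty comes from the interaction of the two manipulations. Truthfulness about edges says only that a cut must not lower the share of the node that makes it. With private valuations, however, a node also cares about its partners' shares, because a partner who is charged too much will leave. If every partner is indispensable, a cut must therefore lower nobody's share. By budget balance, it must not lower the cost of the network. In our instances the nodes can cut the graph down to an optimal tree, so the mechanism has to find one.

We also give two mechanisms. The first lets at most $k$ nodes cooperate at a time and matches Theorem 1. The second is exactly budget balanced, runs in polynomial time and has ratio $O(\log^2 n)$, but is truthful only about valuations. Within our class and under ETH, connection control thus raises the best polynomial-time ratio from polylogarithmic to almost linear.

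## 2 Related Work

Edge cutting was studied for cost sharing with public budgets in [22], and with private valuations in [21]. The latter paper asks for a characterization of the truthful mechanisms. We do not give one, but Lemma 2 is a constraint that all feasible budget-balanced ones obey.

Without edge cutting, Moulin and Shenker [14] analyzed budget balance and efficiency for submodular costs. Social welfare cannot be approximated under budget balance (see [8, 21]), which led Roughgarden and Sundararajan [17] to the social cost. They proved a ratio of $O(\log^2 n)$ for the approximately budget-balanced Steiner tree mechanism of Jain and Vazirani [12]. Georgiou and Swamy [9] obtained $O(\log n)$ in polynomial time when payments only have to cover the cost.

Bleischwitz, Monien and Schoppmann [3] used the egalitarian shares of Dutta and Ray [7] to obtain exact budget balance and a logarithmic ratio for subadditive costs, in exponential time in general. Our first mechanism is a variant of RSM and of these ascending-price mechanisms (see also [13]).

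The strongest earlier lower bound we know of that applies to our model is the $\Omega(\log n)$ bound of Dobzinski, Mehta, Roughgarden and Sundararajan [4] for an excludable public good. It holds regardless of running time. Our inductions on the number of low bids follow the style of their analysis of equal treatment.

Computational gaps between mechanisms and algorithms are known for combinatorial public projects [16], combinatorial auctions [5] and single-crossing domains [1]. The closest in spirit is the theorem of Nisan and Ronen [15] that truthful VCG-based mechanisms for cost minimization are either optimal or degenerate. We assume nothing about the form of the payments, and optimality is forced by budget balance. The encoding of Vertex Cover as a Steiner tree problem that we use is standard [2].

## 3 The Model

We use the model of [21]. There is a source $s$ and a set $V$ of $n$ nodes. Each node reports a valuation and a subset of its adjacent edges. An edge is available if neither endpoint cuts it, and the source cuts nothing.

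The mechanism sees only the resulting *profile* $(G,v)$. Here $G$ is the undirected graph of available edges on $V\cup\{s\}$, with costs $c_e\ge0$, and $v\ge 0$ is the vector of bids. The graph may be disconnected, and all numbers are rational. We write $v(S)=\sum_{i\in S}v_i$, and likewise for other vectors and for edge costs. Let $C(S)$ be the minimum cost of connecting $S$ to $s$, possibly through other nodes.

**Definition 1.** A *mechanism* maps each profile to selected nodes $g\subseteq V$, selected edges $f$ that connect $g$ to $s$, and shares $x$, with $x_i=0$ for $i\notin g$. A selected node's utility is its true valuation minus its share. Other nodes have utility 0.

**Definition 2.** A mechanism is *admissible* if it has the following four properties.

* *Truthfulness:* at every profile $(G,v)$, a node $i$ with valuation $v_i$ cannot gain by changing its bid, cutting edges at $i$, or both.
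* *Feasibility:* $x_i\le v_i$.
* *Positiveness:* $x_i\ge0$.
* *Budget balance:* $x(V)=c(f)$.

It is *$\delta$-admissible* if budget balance is relaxed to $c(f)\le x(V)\le(1+\delta)c(f)$, where $\delta$ may depend on $n$.

**Definition 3.** A mechanism has *ratio* $\rho(n)\ge1$ if, at every profile,
$$c(f)+v(V\setminus g)\le\rho(n)\cdot \mathrm{OPT},\qquad \mathrm{OPT}=\min_{O\subseteq V}\big(C(O)+v(V\setminus O)\big).$$
It has a *finite ratio* if this holds for some function $\rho$.

A node with a positive bid is a *bidder*, and a node with bid 0 is a *relay*. A *winner* is a selected bidder. The *outcome* of a node consists of its share and whether it is a winner. In particular, a relay always has the same outcome.

**Definition 4.** A profile is *pure at distance $B>0$* if all bidders are at distance 0 from each other and at distance $B$ from $s$.

The next condition restricts the notion of Satterthwaite and Sonnenschein [19] to these profiles.

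**Definition 5.** A mechanism is *non-bossy on pure profiles* if the following holds. Take two pure profiles at the same distance that differ only in the bid of a node $i$ and in edges at $i$. If $i$ has the same outcome in both, then so does every node.

**Definition 6.** A mechanism satisfies *equal treatment on pure profiles* if, at every pure profile, bidders with equal bids have equal outcomes.

Both conditions hold for *equal sharing*, which selects the largest set $A$ whose members all bid at least $B/|A|$ and charges each of them $B/|A|$. RSM coincides with equal sharing on pure profiles.

Throughout, $H_k=\sum_{j=1}^k1/j$, and "poly" denotes a polynomial in the length of the input.

## 4 Impossibility Results

In this section the mechanism is $\delta$-admissible for some $\delta\ge0$.

### 4.1 Thresholds and Solidarity

**Lemma 1.** For every $i$, $G$ and $v_{-i}$ there is a threshold $t_i(G,v_{-i})\in[0,\infty]$ such that $i$ wins if $v_i>t_i$, does not win if $v_i<t_i$, and pays $t_i$ whenever it wins. If $G'$ is obtained from $G$ by cutting edges at $i$, then $t_i(G',v_{-i})\ge t_i(G,v_{-i})$.

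*Proof.* If $i$ never wins, set $t_i=\infty$. Otherwise truthfulness implies that all winning bids pay the same amount $t_i$. A lower bid cannot win, by feasibility. A higher bid must win, or else $i$ would gain by reporting a winning bid.

If $t_i(G',v_{-i})<t_i(G,v_{-i})$, then a node whose valuation lies strictly between these numbers gains by cutting. ∎

Call a graph *bridged* if $s$ has exactly one edge and this edge costs 1. Call a set $S$ *unanimous at $v$* if
$$v(V)-v_i<1\quad\text{for every } i\in S.$$
In a bridged graph, if anyone wins, then every member of a unanimous set wins. Indeed, at least 1 must be collected, and this is impossible without any one member. Unanimity is preserved when bids are lowered, and also when they are raised by a sufficiently small amount.

**Lemma 2.** Let $G$ and $G'$ be bridged, where $G'$ is obtained from $G$ by cutting edges at a node $j\in S$. Let $v$ and $v'$ differ only in that $v_j>v'_j$, and let $S$ be unanimous at $v$. If all of $S$ wins at $(G',v')$, then all of $S$ wins at $(G,v)$, and
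$$x_i(G,v)\le x_i(G',v')\quad\text{for every }i\in S.$$

*Proof.* By Lemma 1,
$$t_j(G,v_{-j})\le t_j(G',v_{-j})\le v'_j<v_j.$$
So $j$ wins at $(G,v)$ and pays no more than at $(G',v')$. By unanimity, all of $S$ wins.

Now take $i\in S\setminus\{j\}$, and let $w=x_i(G',v')+\eta$ with $\eta>0$. Since $x_i(G',v')\le v_i$, the set $S$ is unanimous at $(w,v_{-i})$ and at $(w,v'_{-i})$ when $\eta$ is small.

At $(G',(w,v'_{-i}))$, node $i$ bids above its threshold and wins. Hence $j$ wins there too. By the argument of the first paragraph, $j$ wins at $(G,(w,v_{-i}))$, and hence so does $i$. Thus $t_i(G,v_{-i})\le w$. Letting $\eta\to0$ finishes the proof. ∎

### 4.2 Forcing an Optimal Network

Let $\Gamma=(U,D)$ be a graph with at least one edge, and let $\tau$ be the size of its minimum vertex cover. Put
$$r=|D|+1,\qquad N=|U|+|D|+1.$$
Computing $\tau$ is NP-hard. Under ETH, there is a constant $c_0>0$ such that it cannot be done in time $O(2^{c_0N})$ [11].

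For $n\ge N+r$, reserve $N$ nodes as relays: a hub $h$, a node $z_a$ for each $a\in U$, and a node $y_d$ for each $d\in D$. Let $V_0$ be the set of the other $n-N$ nodes. Given $S\subseteq V_0$ with $|S|\ge r$, choose distinct nodes $b_0$ and $b_d$ ($d\in D$) in $S$. Given also $\sigma>0$, define the following graphs. Each contains the bridge $(s,h)$ of cost 1.

* $G_0$ has an edge $(h,i)$ of cost 0 for every $i\in V_0$. It does not depend on $S$ or $\sigma$.
* $G$ has an edge $(h,i)$ of cost 0 for every $i\in V_0\setminus\{b_d:d\in D\}$, and an edge $(b_d,y_d)$ of cost 0 for every $d\in D$. It also has edges of cost $\sigma$, namely $(b_0,z_a)$ for every $a\in U$, and $(z_a,b_d)$ whenever $a$ is an endpoint of $d$.
* $G^*$ is a subgraph of $G$ defined by a minimum vertex cover $K$. Of the edges of cost $\sigma$, it keeps $(b_0,z_a)$ for $a\in K$ and, for each $d$, one edge $(z_a,b_d)$ with $a\in K$. It keeps all edges of cost 0.
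* For $j\in S$, the graph $G^*_j$ is $G^*$ together with edges of cost 0 from $j$ to $h$ and to every $y_d$.

The graphs $G^*$ and $G^*_j$ are used only in the analysis. We record three facts.

1. Every edge of $G$ that is missing from $G^*$ has an endpoint in $S$.
2. Node $j$ can cut $G^*_j$ down to $G^*$.
3. In $G_0$ and in $G^*_j$, all of $V_0$ is at distance 0 from $h$, and every edge has a reserved relay as an endpoint.

Put $\gamma=2N\sigma$. The graph $G^*$ connects $V_0$ to $s$, and its total cost is
$$c(G^*)=1+\sigma(|D|+\tau)\le1+\gamma .$$

**Lemma 3.** Every edge set of $G$ that connects $S$ to $s$ costs $c(G^*)+q\sigma$ for some integer $q\ge0$.

*Proof.* The cost is 1 plus a multiple of $\sigma$. Inside the edge set, take a tree rooted at $s$ that spans $S$. The parent of $b_d$ is some $z_a$ with $a\in d$. So the nodes $z_a$ in the tree form a vertex cover, and there are at least $\tau$ of them. Each of these nodes, and each $b_d$, has its own parent edge of cost $\sigma$. ∎

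The next lemma turns a lower bound on thresholds at pure profiles into an optimal network in $G$.

**Lemma 4.** Let the mechanism have ratio $\rho$, and let $\gamma\le1$. Fix numbers $p_i>0$ for $i\in S$, a number $\mu>0$, and $\Lambda>2\rho(n)$. Fix the bids outside $S$, with the reserved relays bidding 0, and let $\zeta$ be their sum. Let $\mathcal W$ be the set of bid vectors $w$ that extend these bids with $w_i\in\{p_i+\mu,\Lambda\}$ for $i\in S$. Suppose that
$$t_j(G^*_j,w_{-j})\ge p_j\quad\text{for all } j\in S,\ w\in\mathcal W, \tag{F}$$
and that
$$(1+\delta)(1+\gamma)<p(S)+\mu, \tag{1}$$
$$p(S)+2\mu|S|+\zeta<1+\min_{i\in S}p_i, \tag{2}$$
$$2\delta+\zeta<\sigma. \tag{3}$$
Let $v$ extend the fixed bids with $v_i=p_i+2\mu$ for $i\in S$. Then at $(G,v)$ the mechanism selects edges of total cost exactly $1+\sigma(|D|+\tau)$.

*Proof.* By (F), Fact 2 and Lemma 1, we have $t_j(G^*,w_{-j})\ge p_j$ for all $j\in S$ and $w\in\mathcal W$.

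We first show that all of $S$ wins at $(G^*,w)$ for every $w\in\mathcal W$. Call the bids $p_i+\mu$ *low*, and use induction on their number. A node that bids $\Lambda$ wins, because $\mathrm{OPT}\le c(G^*)\le2$ and $\Lambda>2\rho(n)$.

Suppose that $j$ bids low, and change its bid to $\Lambda$. By induction all of $S$ then wins, and each $i\in S$ pays at least $p_i$. The total payment is at most $(1+\delta)c(G^*)$. Therefore, by (1),
$$t_j(G^*,w_{-j})\le(1+\delta)(1+\gamma)-p(S\setminus\{j\})<p_j+\mu .$$
So $j$ also wins with its low bid. This completes the induction.

Now start from $(G^*,w)$ with all bids in $S$ low. Let the nodes $j\in S$, one at a time, restore their missing edges of $G$ and raise their bids to $p_j+2\mu$. By Fact 1 this ends at $(G,v)$. By (2), the set $S$ is unanimous throughout. Lemma 2 shows that all of $S$ keeps winning and that no share in $S$ increases. Thus the edge set $f$ selected at $(G,v)$ connects $S$ to $s$, and
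$$c(f)\le \sum_{i\in S}x_i(G^*,w)+\zeta\le(1+\delta)c(G^*)+\zeta<c(G^*)+\sigma .$$
The last step uses (3) and $c(G^*)\le2$. Lemma 3 now gives $c(f)=c(G^*)$. ∎

### 4.3 The Lower Bounds

**Theorem 1.** Consider admissible mechanisms that are non-bossy on pure profiles.

(a) Unless P = NP, none runs in polynomial time with ratio $O(n^{1-\varepsilon})$, for any fixed $\varepsilon>0$.

(b) Under ETH, none runs in polynomial time with ratio $o(n/\log n)$.

(c) Let $\rho(n)=o(n/\log n)$ be nondecreasing and computable in time polynomial in $n$. Under ETH, none runs in time $2^{o(n/\rho(n))}\,\mathrm{poly}$ with ratio $\rho$.

*Proof.* We show that two calls to the mechanism determine $\tau$ whenever
$$n>2N\rho(n). \tag{4}$$

*The first call.* Run the mechanism on $G_0$, with every node of $V_0$ bidding $1/r$. Here $\mathrm{OPT}\le1$, while the bids sum to $(n-N)/r>\rho(n)$. So some bidder wins, and the shares sum to exactly 1. Let $S$ be the set of nodes with positive shares, and let $p_i$ be these shares. Each is at most $1/r$, so $|S|\ge r$.

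*The second call.* Put
$$\mu=\frac{\min_{i\in S}p_i}{4|S|},\qquad\sigma=\frac{\mu}{4N}.$$
Give bid 0 to the nodes that did not win the first call, and bid $\sigma/(2n)$ to those that won with share 0. Then $\delta=0$, $p(S)=1$, $\gamma=\mu/2$ and $\zeta\le\sigma/2$, so (1)–(3) hold.

To check (F), fix $w\in\mathcal W$ and $j\in S$. Starting from the first call, change the bids to $w$ one at a time. Either a non-winner moves to bid 0, or a winner moves to a bid strictly above its share. In both cases its own outcome is unchanged. All these profiles are pure at distance 1, so by non-bossiness no outcome changes.

Next, add edges one at a time to pass from $G_0$ to $G_0\cup G^*_j$, and then delete edges one at a time to reach $G^*_j$. Every intermediate graph is bridged and contains $G_0$ or $G^*_j$, so the profile stays pure at distance 1. By Fact 3, each step changes an edge at a relay, whose own outcome is constant. Again no outcome changes. Hence $j$ wins and pays $p_j$ at $(G^*_j,w)$, which proves (F).

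By Lemma 4, a call at $(G,v)$ reveals $\tau$. This profile is computed in polynomial time from $\Gamma$ and the output of the first call.

*Choosing $n$.* For (a), the choice $n=N^{\lceil2/\varepsilon\rceil}$ satisfies (4) for large $N$.

For (b), the whole computation takes time $O(n^{c})$ for some constant $c$. Fix $0<\varepsilon<c_0/c$ and take $n=2^{\lceil\varepsilon N\rceil}$. Then $N\le(\log_2n)/\varepsilon$, so (4) holds for large $N$. The running time is $O(2^{c\varepsilon N})$, which contradicts ETH.

For (c), take the least $n$ satisfying (4). Then $n-1\le2N\rho(n-1)\le2N\rho(n)$, so $n/\rho(n)\le2N+1$. Also $\log n=o(n/\rho(n))=o(N)$. Both inputs therefore have length $2^{o(N)}$, and both calls take time $2^{o(N)}$. This contradicts ETH. ∎

**Theorem 2.** Consider admissible mechanisms that satisfy equal treatment on pure profiles and have a finite ratio. None runs in polynomial time unless P = NP. Under ETH, none runs in time $2^{o(n)}\,\mathrm{poly}$.

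*Proof.* Take $n=N+r\le2N$ and $S=V_0$, so that $\delta=\zeta=0$. Put
$$\mu=\frac1{4r^2},\qquad\eta=\frac{\mu}{3r},\qquad\gamma=\frac{\eta}{r^r},\qquad\sigma=\frac{\gamma}{2N},\qquad p_i=\frac1r-\eta .$$
Condition (1) reads $1+\gamma<1+2r\eta$. Condition (2) reads $1-r\eta+\frac1{2r}<1+\frac1r-\eta$. Both hold, and so does (3).

To check (F), fix $j$. We claim that if $w\in\mathcal W$ has $\ell\le r-1$ low bids, then at $(G^*_j,w)$ all of $S$ wins and each share in $S$ is within $r^\ell\gamma$ of $1/r$.

The nodes that bid $\Lambda$ win, and they pay equal shares because the profile is pure. The total payment lies in $[1,1+\gamma]$. This proves the claim for $\ell=0$.

For $\ell\ge1$, the threshold of a low bidder is its share at a profile with $\ell-1$ low bids. By induction it is within $r^{\ell-1}\gamma\le\eta$ of $1/r$. The low bid exceeds $1/r+\eta$, so this bidder wins and pays its threshold. The remaining shares are equal, so each differs from $1/r$ by at most $\gamma+\ell r^{\ell-1}\gamma\le r^\ell\gamma$. This proves the claim.

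Applying the claim with $w_j=\Lambda$ gives (F). By Lemma 4, one call at $(G,v)$ reveals $\tau$. This profile has at most $2N$ nodes besides $s$, and its length is polynomial in $N$. ∎

When both conditions hold, a small budget surplus does not help.

**Theorem 3.** Consider polynomial-time $\delta$-admissible mechanisms with a finite ratio that satisfy both non-bossiness and equal treatment on pure profiles. Unless P = NP, none has $\delta(n)\le n^{-\varepsilon}$, for any fixed $\varepsilon>0$. Under ETH, none has $\delta(n)=o(1/\log^3n)$.

*Proof.* Choose $n\ge2N$ with $\delta(n)\le1/(128N^3)$. In the first case $n$ can be polynomial in $N$. In the second, $n=2^{\lceil\varepsilon N\rceil}$ works for every fixed $\varepsilon>0$ and all large $N$.

Let $S$ consist of $r$ nodes of $V_0$, and let all other nodes bid 0. Put $p_i=1/r$, $\mu=1/(4r^2)$ and $\sigma=\mu/(8N)$. Then $\gamma=\mu/4$ and $\delta\le\sigma/4$, so (1)–(3) hold.

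When all of $S$ bids $\Lambda$ in $G_0$, all of $S$ wins with a common share in $[1/r,(1+\delta)/r]$. This share is below the low bid $1/r+\mu$. As in Theorem 1, non-bossiness carries this outcome to every profile $(G^*_j,w)$, which proves (F). By Lemma 4, one call reveals $\tau$, and we conclude as in Theorem 1(a) and (b). ∎

Table 1 compares Theorem 1 with the mechanisms of the next two sections.

*Table 1. All rows concern feasible mechanisms with nonnegative shares that are non-bossy on pure profiles.*

| Truthful about | Payments / cost | Time | Ratio | Mechanism |
|---|---|---|---|---|
| valuations and edges | exactly 1 | poly | $o(n/\log n)$ | none, under ETH |
| valuations and edges | exactly 1 | $3^k\,\mathrm{poly}$ | $n/k+H_k-1$ | WSM (Section 5) |
| valuations only | exactly 1 | poly | $O(\log^2n)$ | CTM (Section 6) |
| valuations and edges | between 1 and 2 | poly | $O(\log^2n)$ | Jain–Vazirani (Section 6) |

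## 5 Window Selection Mechanism

The mechanism keeps a *window* $A$ of at most $k$ bidders, each with a current price. It raises the lowest prices until some group can pay exactly for its connection. Whenever a bidder is selected or gives up, the next one enters the window.

Let $F$ be the set of edges bought so far. For $T\subseteq V$, let $C_F(T)$ be the minimum cost of an edge set $Q$, disjoint from $F$, such that $F\cup Q$ connects $T$ to $s$. Number all pairs of nodes in advance. Among the cheapest such sets, let $Q_F(T)$ be the one that minimizes $\sum_{e\in Q}2^{\mathrm{number}(e)}$. This set is minimal under inclusion.

Also fix an order on the subsets of $V$ in advance. A nonempty set $T\subseteq A$ is *tight* if $p(T)=C_F(T)$.

> **Window Selection Mechanism (WSM)** with parameter $1\le k\le n$
>
> **Input:** a profile $(G,v)$.
>
> Put the bidders in a queue in index order, and set $A=F=\emptyset$. Repeatedly apply the first rule that applies.
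>
> 1. *Admit.* If $|A|<k$ and the queue is nonempty, move its first node $i$ to $A$ with price $p_i=0$.
> 2. *Stop.* If $A$ is empty, stop.
> 3. *Buy.* If there is a tight set, take the first one, $T$. Add $Q_F(T)$ to $F$. Select each $i\in T$ with share $x_i=p_i$, and remove $T$ from $A$.
> 4. *Reject.* Let $L$ be the set of nodes with the lowest price in $A$. If some $i\in L$ has $p_i=v_i$, remove the first such node from $A$.
> 5. *Raise.* Increase the prices in $L$ at a common rate until a set becomes tight, one of these prices reaches its node's bid, or they reach another price in $A$.
>
> **Output:** the selected nodes, the edges $F$, and the shares $x$.

**Example 1.** Let the edges $(s,a)$, $(a,b)$, $(a,c)$ cost $6,1,2$, let $a,b,c$ bid $5,2,6$, and let $k=2$. The prices of $a$ and $b$ rise to 2, and $b$ is rejected. Then $c$ enters and its price rises to 2. Both prices continue to 4, where $\{a,c\}$ is tight. The social cost is $8+2=10$, and the optimum is 9.

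### 5.1 Properties of WSM

**Lemma 5.** At all times, $p_i\le v_i$ for all $i\in A$, and $p(T)\le C_F(T)$ for all $T\subseteq A$.

*Proof.* Raise stops before either inequality fails. Admit preserves them because $C_F$ is monotone, and Reject clearly does. Suppose Buy connects $T$ with $Q$. For $T'\subseteq A\setminus T$,
$$p(T)+p(T')\le C_F(T\cup T')\le c(Q)+C_{F\cup Q}(T').$$
Since $c(Q)=p(T)$, we get $p(T')\le C_{F\cup Q}(T')$. ∎

**Theorem 4.** WSM is admissible and runs in time $3^k\,\mathrm{poly}$.

*Proof.* Prices are nonnegative and at most the bids. Each Buy collects exactly the cost of the new edges. This gives positiveness, feasibility and budget balance.

For truthfulness, fix $i$, $G$ and $v_{-i}$. If $i$ cannot reach $s$, no report gets it selected. Otherwise let $R$ be the run in which $i$ cuts nothing and bids more than $C(\{i\})$. By Lemma 5, node $i$ is never rejected in $R$, so it is selected at some price $\pi$. Every bid above $\pi$ produces the same run. Truthful utility is nonnegative, so it suffices to show that no report gets $i$ selected at a price below $\pi$. We may assume $\pi>0$.

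Consider the first Buy in $R$ for which $i\in T$ or $Q_F(T)$ has an edge at $i$, and call it *critical*. By minimality of $Q_F(T)$, node $i$ is connected to $s$ after this step. If $i\notin T$, then $C_F(\{i\})=0$ from then on, and Lemma 5 forces $\pi=0$. So $i\in T$, and the price of $i$ at the critical step is $\pi$.

Now let $R'$ be a run in which $i$ cuts some edges and makes any positive bid. Cutting can only increase $C_F$. While the two runs are in the same state, Lemma 5 therefore implies that every set tight in $R'$ is tight in $R$. A Buy of $R$ before the critical one uses no edge at $i$. Its set $T$ is thus also the first tight set in $R'$, with the same $Q_F(T)$.

It follows that, unless $i$ is rejected earlier, $R'$ reaches the state just before the critical step. Prices never fall, so $i$ pays at least $\pi$ if it is selected.

For the running time, the Dreyfus–Wagner algorithm [6] with lexicographic edge weights computes $C_F(T)$ and $Q_F(T)$ for all $T\subseteq A$ in time $3^k\,\mathrm{poly}$. Each Raise either enlarges $L$ or is followed by a removal, so there are $O(nk)$ steps. Each Raise multiplies the common denominator of the costs, bids and prices by at most $k$, so all numbers have polynomial length. ∎

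**Theorem 5.** WSM has ratio $n/k+H_k-1$.

*Proof.* Let $O$ attain $\mathrm{OPT}$. By Lemma 5, at all times
$$p(A)\le C_F(A\cap O)+v(A\setminus O)\le \mathrm{OPT}.$$
Let $q_i$ be the price at which bidder $i$ leaves the window. It equals the share of $i$ if $i$ is selected, and the bid of $i$ otherwise. So the social cost is $\sum_iq_i$.

Suppose that $i$ is the $j$-th last bidder to leave and that $q_i>0$. At the end of the last Raise in which $i$ takes part, $q_i$ is the lowest price in the window. At least $j$ bidders are then in the window or the queue, so $|A|\ge\min(j,k)$. Hence $q_i\le\mathrm{OPT}/\min(j,k)$. Finally,
$$\sum_{j=1}^n\frac1{\min(j,k)}=H_k+\frac nk-1. \qquad∎$$

**Theorem 6.** WSM is non-bossy on pure profiles. For $k=n$ it also satisfies equal treatment on pure profiles.

*Proof.* Consider a pure profile at distance $B$. The first Buy occurs when $p(A)=B$, and all bidders who remain after it are selected for free. Before the first Buy, two facts hold.

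* A node rejected from a window $A$ has a bid below $B/|A|$.
* A Raise in a window of size $k$ takes no price above $B/k$.

Call a bidder *strong* if it bids at least $B/k$. There are two cases.

*There are at least $k$ strong bidders.* Then the window is full at every Reject and Raise before the first Buy, and no strong bidder is rejected. At the first Buy all $k$ prices equal $B/k$. So the first $k$ strong bidders pay $B/k$, all bidders after the $k$-th strong one win for free, and the others lose.

*There are fewer than $k$ strong bidders.* Let $A^*$ be the largest set of strong bidders who all bid at least $B/|A^*|$, or the empty set if there is none. It is well defined because such sets are closed under union.

No member of $A^*$ is rejected from a full window. A window that is not full contains every bidder not yet rejected, so no member of $A^*$ can be the first to be rejected from such a window either. If a Buy occurs, the window $A$ at the first one is not full, so some price exceeds $B/k$. Prices pass $B/k$ only after the queue is empty, and then they rise together. Hence they all equal $B/|A|$, and $A=A^*$. So the winners are exactly $A^*$, and they share $B$ equally.

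In both cases the outcome depends only on $B$ and the bids. The description shows that deleting a non-winner changes no other outcome. If a node wins under two bids, it is rejected under neither, and the two runs on a common graph coincide. This proves non-bossiness. For $k=n$, the description is that of equal sharing. ∎

**Corollary 1.** Assume ETH, and consider admissible mechanisms that are non-bossy on pure profiles. The best ratio attainable in polynomial time is $\Theta(n/\log n)$. For $\rho$ as in Theorem 1(c) with $\rho(n)\ge2H_n$, ratio $\rho$ is attainable in time $2^{O(n/\rho(n))}\,\mathrm{poly}$ but not in time $2^{o(n/\rho(n))}\,\mathrm{poly}$.

*Proof.* Use WSM with $k=\lceil\log_2(n+1)\rceil$ and with $k=\lceil2n/\rho(n)\rceil$, respectively, and apply Theorem 1. ∎

## 6 Committed Tree Mechanism

We now show that the lower bounds need both connection control and nearly exact budget balance.

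We use the shares of Jain and Vazirani [12]. Let $A$ be a set of bidders that can reach $s$. Join two nodes of $A\cup\{s\}$ if their distance in $G$ is at most $t$, and let $K_i(t)$ be the component of $i$. Define
$$\xi_i(A)=\int_0^\infty\frac{\mathbf 1[s\notin K_i(t)]}{|K_i(t)|}\,dt .$$
These shares sum to the cost $M(A)$ of a minimum spanning tree of $A\cup\{s\}$ in the shortest-path metric, and $C(A)\le M(A)\le2C(A)$. By the formula, $\xi_i(A)$ does not increase when $A$ grows and does not decrease when edges are cut.

Call $A$ *affordable* if $v_i\ge\xi_i(A)$ for all $i\in A$. There is a largest affordable set $A(v)$, found by repeatedly deleting bidders who cannot pay. The Jain–Vazirani mechanism selects $A(v)$, charges $\xi$, and builds a tree of cost at most $M(A(v))$. Roughgarden and Sundararajan ([17]; see also [18, Theorem 4.1]) proved that
$$M(A(v))+v(V\setminus A(v))=O(\log^2n)\cdot\mathrm{OPT}. \tag{5}$$
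Scaling the shares or the bids by 2 affects only the constant in (5).

**Proposition 1.** The Jain–Vazirani mechanism is 1-admissible, runs in polynomial time and has ratio $O(\log^2n)$. It coincides with equal sharing on pure profiles.

*Proof.* Suppose that after a misreport, node $i$ is selected in a set $A'$ and has positive utility. Restoring its edges raises no share, so $A'$ is affordable at the truthful profile. Hence $A'\subseteq A(v)$, and $i$ pays no more by being truthful.

The payments sum to $M(A(v))$, which lies between $c(f)$ and $2c(f)$. On pure profiles $\xi_i(A)=B/|A|$. The ratio is given by (5). ∎

To obtain exact budget balance, we use half of these shares as starting prices and then commit to one tree.

> **Committed Tree Mechanism (CTM)**
>
> **Input:** a profile $(G,v)$.
>
> 1. Let $A_0=A(2v)$, and let $p^0_i=\xi_i(A_0)/2$ for $i\in A_0$.
> 2. Using only $G$ and $A_0$, compute a tree $Y$ in $G$ that spans $A_0\cup\{s\}$ and has $c(Y)\le M(A_0)$.
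> 3. Run the rules of WSM on the graph $Y$, with $k=n$, an empty queue, window $A_0$ and starting prices $p^0$. Any choice among tight sets that ignores the bids may be used.
>
> **Output:** the output of step 3.

**Example 2.** On the profile of Example 1, the starting prices of $a,b,c$ are $17/12$, $17/12$ and $5/3$, and $Y$ is the whole graph. All prices rise to 2, where $b$ is rejected. Then $a$ and $c$ are selected at price 4.

### 6.1 Properties of CTM

**Theorem 7.** CTM satisfies feasibility, positiveness and budget balance, and no node gains by misreporting its valuation. It runs in polynomial time, has ratio $O(\log^2n)$, and coincides with equal sharing on pure profiles.

*Proof.* We have $p^0_i\le v_i$. For $T\subseteq A_0$,
$$p^0(T)\le\tfrac12\sum_{i\in T}\xi_i(T)\le C(T), \tag{6}$$
and connecting $T$ inside $Y$ costs at least $C(T)$. So Lemma 5 holds throughout step 3. Feasibility, positiveness and budget balance follow as for WSM.

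*Truthfulness about valuations.* Suppose that $i\in A_0$ under two different bids. The set for the higher bid contains the set for the lower bid, so it gives $i$ no larger a share. It is therefore affordable under the lower bid as well, and the two sets are equal.

Hence every bid that gets $i$ selected produces the same run and the same price $\pi\ge p^0_i$. Every bid above $\pi$ also produces this run. So bidding the true valuation is optimal.

*Running time.* On a tree, dynamic programming finds the minimum of $C_F(T)-p(T)$ over nonempty $T\subseteq A$ with $|T\cap L|=\ell$, for each $\ell$. These minima give either a tight set or the amount by which the prices in $L$ can rise before a set becomes tight.

*Ratio.* Let $O$ attain $\mathrm{OPT}$. By (6),
$$p^0(A_0)\le C(A_0\cap O)+v(A_0\setminus O)\le\mathrm{OPT}.$$
Thus $c(Y)\le2p^0(A_0)\le2\,\mathrm{OPT}$. In step 3 we always have $p(A)\le c(Y)$. If the price of the $j$-th last node to leave is ever raised, its final price is therefore at most $c(Y)/j$. So the final prices sum to at most $(1+2H_n)\,\mathrm{OPT}$. By (5), the valuations outside $A_0$ add $O(\log^2n)\cdot\mathrm{OPT}$.

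*Pure profiles.* Here $A_0$ contains the set selected by equal sharing. The starting prices are equal, and every nonempty subset of $A_0$ costs $B$ in $Y$. Step 3 raises a common price until the remaining bidders cover $B$ or none remains, which is equal sharing. ∎

## 7 Conclusions

For deterministic admissible mechanisms that are non-bossy on pure profiles, we determined the trade-off between running time and social cost under ETH. The best ratio in polynomial time is $\Theta(n/\log n)$. It falls to $O(\log^2n)$ if edges cannot be cut or if overcharging by a factor of 2 is allowed.

We do not know whether the lower bound holds with no assumption on pure profiles, or for mechanisms that are truthful only in expectation. It is also open whether a polylogarithmic ratio is attainable in polynomial time with an arbitrarily small constant surplus. Similar arguments may apply to other problems in which agents control the network [20].
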